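# Optimal Composable Shadows of Quantum Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting a composite quantum process from classical data on its parts would remove the need to run it. Recent work [arXiv:2606.12035] posed this task and asserted that polynomially many samples suffice to concatenate arbitrary channels. We show that they do not, and we determine the true cost. We introduce composable shadows: records, taken of each channel separately, that can replace the channel and its adjoint in every circuit of a given size, on average over locally flat inputs. For any unital $n$-qubit channel such a record costs $4^n$ uses up to polynomial factors, the square root of the cost of general process tomography. For arbitrary mixtures of polynomial-size circuits the cost is polynomial. The rate $4^n$ is optimal. This follows from a depth law: with unlimited local quantum memory and classical communication, predicting a concatenation of $k$ arbitrary channels to error $\epsilon$ takes $4^{n(1-1/k)}\epsilon^{-2/k}+\epsilon^{-2}$ uses, up to a factor $n\,\mathrm{poly}(k)$.

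*Introduction.*—A classical description of a quantum process is most useful when it can be combined with descriptions of other processes. Process tomography gives such a description, but a general channel of dimension $d=2^n$ requires order $d^4$ uses [1]. Classical shadows [2] have been extended to channels [3], and Huang, Chen and Preskill showed that few samples predict local outputs of any single channel on average over inputs [4]. Tian *et al.* [5] then proposed shadow engineering, in which $f(\mathcal E_1,\dots,\mathcal E_k)$ is predicted from separate shadows of its parts.

Wire cutting addresses a related problem. Randomized cutting has an overhead of order $d^2$ for each cut, and comparable procedures need overhead $\Omega(d)$ for one cut [6]. Learning the intermediate observables reduces the cost of a chain to $\tilde O(d^3k^3/\epsilon^2)$ [7]. Sharp bounds are known for the overlap of two separately held states [8]. These results leave open how much data a process must yield before it can be composed.

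Here we answer this question for circuits of unital channels and for concatenations of arbitrary channels. The unital channels have about $d^4$ parameters, yet about $d^2$ uses give a record that works in every circuit. No protocol does substantially better, even if the laboratories interact. All costs count channel uses. Our protocols measure many copies jointly within a laboratory, and we do not claim that they run in polynomial time.

*Background and notation.*—Throughout, $d=2^n$ and $k\ge2$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms, and $J_{\mathcal E}$ for the normalized Choi state. A channel is unital if $\mathcal E(I)=I$, which is exactly when $\mathcal E^\dagger$ is also a channel. A distribution of states is *locally flat* if it is invariant under single-qubit Clifford gates [4].

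We use two estimation results.

**(T1)** ([9], Theorem 1.2.) Given $M$ observables of norm at most one, $O(\tau^{-3}\sqrt{\log D}\,\log(M+\tau^{-2}\log D))$ copies of a $D$-dimensional state suffice to estimate all their expectations within $\tau$, with probability $9/10$.

**(T2)** ([10], Section 1.2 and Theorem 1.9.) A measurement on $N$ copies of a $D$-dimensional state $\rho$ returns an unbiased estimator $\hat\rho=\frac{D\ell+N}{N}\sigma-\frac{\ell}{N}I$. Here $\sigma$ is a random state and $\ell$ is a random positive integer with $\mathbb E\ell\le2\sqrt N$. For every Hermitian $M$,
$$\operatorname{Var}\operatorname{Tr}[M\hat\rho]\le 2N^{-1}\operatorname{Tr}[\rho M^2]+2N^{-3/2}\operatorname{Tr}[M^2].\tag{1}$$

*Composable shadow framework.*—Let $\mathcal C$ be a class of unital $n$-qubit channels that is closed under adjoints. A *circuit* acts on at most $kn$ qubits, and each of its gates is an $n$-qubit map applied to an ordered set of $n$ of them. A *test* over a gate set is a functional
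$$t(\mathcal X)=2^{-kn}\operatorname{Tr}\big[P\,(g\circ\mathcal X\circ g')(P')\big].\tag{2}$$
Here $P,P'$ are Pauli strings on $kn$ qubits, $g,g'$ are circuits of at most $2k$ gates from the set, and $\mathcal X$ acts on $n$ specified qubits.

Put $\tau=\epsilon^2/(2k)$. We call $\tilde{\mathcal E}\in\mathcal C$ a *composable shadow* of $\mathcal E$ if $|t(\mathcal E)-t(\tilde{\mathcal E})|\le\tau$ for all tests over $\mathcal C$. It is built in three steps.

Step (1) approximately encloses $\mathcal C$ in a polytope. Call a completely positive map $\mathcal V$ *substochastic* if $\mathcal V(I)\le I$ and $\mathcal V^\dagger(I)\le I$. The *vertex entropy* $h_{\mathcal C}(\eta)$ is the least $h\ge1$ for which some set $\mathsf V$ of at most $e^h$ substochastic maps has a convex hull that comes within diamond distance $\eta$ of every member of $\mathcal C$.

Step (2) estimates all tests over $\mathsf V$ from copies of $J_{\mathcal E}$.

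Step (3) returns any member of $\mathcal C$ that fits these estimates.

Tests are linear in each gate, so only the vertices of the polytope need to be tested. The number of vertices can be far smaller than the covering number of $\mathcal C$.

*Prediction performance.*—The first theorem shows that one record serves all circuits, including those chosen after the data are taken.

**Theorem 1 (Composable shadows).** *Let $\epsilon,\delta\in(0,1/2)$. A composable shadow of an unknown $\mathcal E\in\mathcal C$ can be obtained with probability $1-\delta$ from*
$$N=h_{\mathcal C}\!\left(\frac{\epsilon^2}{32k^2}\right)\mathrm{poly}(n,k,1/\epsilon)\log(1/\delta)$$
*parallel uses of $\mathcal E$. Let $f$ be any circuit of at most $k$ gates from $\mathcal C$. Let $\tilde f$ result from replacing any of its gates $\mathcal E$ or $\mathcal E^\dagger$ by $\tilde{\mathcal E}$ or $\tilde{\mathcal E}^\dagger$, where each $\tilde{\mathcal E}$ is a composable shadow. Then for every Pauli observable $O$ and every locally flat $\mathcal D$,*
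$$\mathbb E_{\rho\sim\mathcal D}\big|\operatorname{Tr}[Of(\rho)]-\operatorname{Tr}[O\tilde f(\rho)]\big|^2\le\epsilon^2.\tag{3}$$

*(a) For the class of all unital channels, $N=4^n\,\mathrm{poly}(n,k,1/\epsilon)\log(1/\delta)$.*

*(b) For the class of all mixtures of unitary circuits with at most $N_g$ two-qubit gates, $N=N_g\log(2N_g)\,\mathrm{poly}(n,k,1/\epsilon)\log(1/\delta)$.*

The theorem covers both applications proposed in Ref. [5], namely $\mathcal E^\dagger\circ\mathcal E$ and $\mathcal E^k$. Part (b) allows Pauli faults with arbitrary correlations inside each channel. Bounded-degree observables are covered at the price of a constant factor, because their Pauli coefficients have $\ell_1$ norm $O(\|O\|)$ ([4], Corollary 12).

To test optimality we grant the experimenters much more. Laboratory $j$ holds $\mathcal E_j$ and an unrestricted quantum computer with memory. The laboratories share no entanglement, but they may exchange any number of classical messages. They are given descriptions of $\rho$ and $O$, with $\|O\|\le1$. Let $Q(n,k,\epsilon)$ be the least total number of uses that suffices, for all channels, to estimate $\operatorname{Tr}[O\,\mathcal E_k\circ\cdots\circ\mathcal E_1(\rho)]$ within $\epsilon$ with probability $2/3$.

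**Theorem 2 (Depth law for concatenation).** *For all $n\ge1$, $k\ge2$ and $0<\epsilon\le1/10$,*
$$\frac{\Phi}{n\,k^{C}}\le Q(n,k,\epsilon)\le Ck^3\,\Phi,\qquad \Phi=\frac{d^{\,2-2/k}}{\epsilon^{2/k}}+\frac1{\epsilon^2}.\tag{4}$$
*The upper bound uses one message from each laboratory to the next. The lower bound holds for unital channels, $\rho=|0^n\rangle\langle0^n|$ and $O=Z_1$. If $\epsilon\le k^{-C}$, then $d^{2-2/k}/(nk^C)$ uses are needed even to predict $Z_1$ for unital channels with root-mean-square error $\epsilon$ over uniformly random stabilizer product inputs.*

At constant accuracy, two, three and four channels therefore cost about $d$, $d^{4/3}$ and $d^{3/2}$ uses. At $k=n$ the lower bound is $4^n/\mathrm{poly}(n)$, so Theorem 1(a) has the optimal exponential rate.

The case $k=2$ contradicts Theorem 2 of Ref. [5]. The proof given there applies a concentration bound to all $6^n$ rows of an empirical transfer matrix, although almost none of these rows have been sampled.

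Without unitality or averaging over inputs, separately collected records still beat tomography.

**Theorem 3 (Arbitrary channels and inputs).** *From $O(kd^{8/3}/\epsilon^2)$ uses of each of $k$ arbitrary channels, without communication, one can make classical records with the following property. For each fixed state $\rho$, observable $\|O\|\le1$, and known quantum circuit $f$ that calls each channel once, the records predict $\operatorname{Tr}[Of(\rho)]$ within $\epsilon$ with probability $2/3$. The measurements do not depend on $\rho$, $O$ or $f$.*

The proofs are in the Supplemental Material, and they borrow several ideas.

- Replacing an object by a model that fools a family of tests is the idea of weak regularity [11].
- Small Kraus rank and randomized simulation with a small ancilla are studied in Ref. [12]. Our Lemma 1 is of that kind.
- Learning results for short circuits and for mixtures of channels appear in Ref. [13].
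- Moment matching gives near-quadratic lower bounds for copies of states [14]. Liu differentiates along a moment-matched path for single-copy measurements [15].
- We use the Gaussian cumulant recursion of Ref. [16] and the transposition argument familiar from data hiding [17].

The main new ingredient of the lower bound is Lemma 2, which controls high derivatives of fully coherent, adaptive query algorithms.

*Conclusion.*—The cost of making a process composable is bounded by the vertex entropy of its class. It is polynomial for mixtures of short circuits, and it is $4^n$ up to polynomial factors for unital channels. Concatenations of arbitrary channels approach this rate with the exponent $2-2/k$. For non-unital channels in general circuits, our bounds leave the rate between $4^n$ and $2^{8n/3}$. We also leave open the depth law for laboratories without quantum memory.

---

# Supplemental Material

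We use three matrix inequalities.

**(I1)** [18] If $p\ge2$ and $\mathsf E$ is a trace-preserving conditional expectation, then $\|x\|_p^2\le\|\mathsf Ex\|_p^2+(p-1)\|x-\mathsf Ex\|_p^2$. This includes random matrices with the norm $(\mathbb E\|x\|_p^p)^{1/p}$.

**(I2)** [19] For $0<s\le1$ and any $X$, the function $\sigma\mapsto\operatorname{Tr}(X\sigma^sX^\dagger)^{1/s}$ is concave on positive matrices.

**(I3)** [20] If $d\times d$ matrices satisfy $\sum_iE_i^\dagger E_i=\sum_iE_iE_i^\dagger=I$, and the $g_i$ are independent standard Gaussians, then $(\mathbb E\|\sum_ig_iE_i\|_q^q)^{1/q}\le C\sqrt q\,d^{1/q}$ for $q\ge2$.

## I. Composable shadow framework

### A. Enclosing the unital channels in a polytope

**Lemma 1 (Vertex entropy of unital channels).** *For the class of all unital channels and $\eta\le1/2$, we have $h_{\mathcal C}(\eta)\le Cd^2n^3\eta^{-2}\log(1/\eta)$.*

*Proof.* Let $\mathcal E$ be unital with Kraus operators $E_i$. Take independent copies $B_1,\dots,B_m$ of $\sum_ig_iE_i$, and set
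$$\mathcal B(X)=\frac1m\sum_lB_lXB_l^\dagger,\qquad \xi=\|\mathcal B(I)-I\|+\|\mathcal B^\dagger(I)-I\|.$$
Then $\mathbb E\mathcal B=\mathcal E$.

Take $p=2n$. By (I3), the centered matrices $B_lB_l^\dagger-I$ and $B_l^\dagger B_l-I$ have norm $(\mathbb E\|\cdot\|_p^p)^{1/p}\le Cn$. Applying (I1) one summand at a time gives $\mathbb E\xi\le Cn^{3/2}/\sqrt m$. This is at most $\eta/2$ for some $m\le Cn^3/\eta^2$.

The map $\mathcal B/(1+\xi)$ is substochastic and lies within diamond distance $\xi$ of $\mathcal B$. Hence $\mathcal E$ is within $\eta/2$ of a mixture of substochastic maps with $m$ Kraus operators.

The stacked Kraus operators of such a map form an $md\times d$ contraction. By volume comparison, a maximal $\eta/4$-separated set of these contractions has at most $(1+8/\eta)^{2md^2}$ elements. The corresponding maps form an $\eta/2$-net in diamond norm, and we take them as $\mathsf V$. ∎

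For the class in Theorem 1(b), take as vertices all circuits whose gates belong to an $\eta/(2N_g)$-net of $U(4)$. This gives $h_{\mathcal C}(\eta)\le CN_g\log(2nN_g/\eta)$.

### B. Proof of Theorem 1

Put $\eta=\tau/(16k)=\epsilon^2/(32k^2)$ and $h=h_{\mathcal C}(\eta)$, and fix a corresponding vertex set $\mathsf V$.

*Tests are bounded observables.* Consider a test (2) over $\mathsf V$. The operators $X=g'(P')$ and $Y=g^\dagger(P)$ are Hermitian contractions, because the vertices are substochastic. The value $t(\mathcal E)$ is the expectation of $X^T\otimes Y$ in the Choi state of $\mathcal E\otimes\mathrm{id}$. That state is $J_{\mathcal E}$ tensored with a fixed pure state. Therefore $t(\mathcal E)=\operatorname{Tr}[TJ_{\mathcal E}]$ for a known Hermitian $T$ with $\|T\|\le1$.

*Learning the record.* The number of tests over $\mathsf V$ is at most
$$M=16^{kn}\big(1+e^h(kn)^n\big)^{4k+1}.$$
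Apply (T1) to $J_{\mathcal E}$ with accuracy $\tau/4$. Repeat $O(\log(1/\delta))$ times and take coordinatewise medians. This costs $h\,\mathrm{poly}(n,k,1/\epsilon)\log(1/\delta)$ uses and succeeds with probability $1-\delta$.

Choose $\tilde{\mathcal E}\in\mathcal C$ within $\tau/4$ of all the estimates. On success such a channel exists, since $\mathcal E$ is one. The difference $\mathcal X=\mathcal E-\tilde{\mathcal E}$ then satisfies $|t(\mathcal X)|\le\tau/2$ for all tests over $\mathsf V$. By multilinearity, the same holds over the convex hull of $\mathsf V$.

Now take a test over $\mathcal C$, and replace its gates one at a time by their approximations in this hull. There are at most $4k$ gates. Each replacement changes the value by at most $2\eta$, since $\|2^{-kn}P'\|_1=1$ and $\|\mathcal X\|_\diamond\le2$. Thus $|t(\mathcal X)|\le\tau/2+8k\eta=\tau$, and $\tilde{\mathcal E}$ is a composable shadow.

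*Composing the records.* Taking adjoints in (2) turns a test of $\mathcal X^\dagger$ into a test of $\mathcal X$. So $\tilde{\mathcal E}^\dagger$ is a composable shadow of $\mathcal E^\dagger$.

Write $\langle X,Y\rangle$ for the normalized trace of $XY$, which is unchanged by adding idle qubits. Put $\Delta=f^\dagger(O)-\tilde f^\dagger(O)$. Then
$$\langle\Delta,\Delta\rangle=\langle O,(f-\tilde f)f^\dagger(O)\rangle-\langle O,(f-\tilde f)\tilde f^\dagger(O)\rangle.$$
Expand $f-\tilde f$ by replacing one gate at a time. This gives at most $2k$ terms. Each is a test over $\mathcal C$ applied to the difference between a gate and its shadow. Hence $\langle\Delta,\Delta\rangle\le2k\tau=\epsilon^2$.

Finally, expand $\Delta=\sum_P\Delta_PP$ in Pauli strings. Invariance of $\mathcal D$ under Pauli conjugation removes the cross terms, so
$$\mathbb E_\rho|\operatorname{Tr}[\Delta\rho]|^2=\sum_P\Delta_P^2\,\mathbb E_\rho\operatorname{Tr}[P\rho]^2\le\langle\Delta,\Delta\rangle.$$
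This proves (3). Parts (a) and (b) follow from Section I A. ∎

### C. Proof of Theorem 3

The record of $\mathcal E_j$ is the estimator $\hat J_j$ of (T2), made from $N$ copies of its Choi state $J_j$. By rescaling, assume $0\le O\le I$.

The target has the form $y=\operatorname{Tr}[T\bigotimes_jJ_j]$ with $T\ge0$; Eq. (S2) below gives this representation explicitly. The same expression is at most one for the Choi states of any channels. We use the unbiased estimate $\hat y=\operatorname{Tr}[T\bigotimes_j\hat J_j]$.

By (1), the second moment of $\hat J_j$, as a real quadratic form on Hermitian matrices, is dominated by the form
$$(M,M')\mapsto\operatorname{Tr}[MJ_j]\operatorname{Tr}[M'J_j]+\frac{\operatorname{Tr}[MJ_jM']+\operatorname{Tr}[MM'J_j]}{N}+\frac{2\operatorname{Tr}[MM']}{N^{3/2}}.$$
Domination of positive forms is preserved under tensor products.

Expand the product of these $k$ forms at $(T,T)$. Choosing the first summand everywhere gives $y^2$. Every other term is a coefficient times
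$$\operatorname{Tr}[T'AT'B]\le\operatorname{Tr}[T'A]\operatorname{Tr}[T'B].$$
Here $T'\ge0$ is $T$ contracted with $J_j$ wherever the first summand was chosen. The operators $A,B$ are tensor products of Choi states and identities.

The identity is $d^2$ times the Choi state of the completely depolarizing channel. So each identity costs a factor $d^2$, and
$$\operatorname{Var}\hat y\le\big(1+2d^2/N+2d^4/N^{3/2}\big)^k-1.$$
Taking $N=Ckd^{8/3}/\epsilon^2$ and applying Chebyshev's inequality proves the theorem. ∎

## II. Concatenation of $k$ processes

### A. A protocol attaining the depth law

Set $X_0=\rho$. Laboratory $j$ receives a Hermitian matrix $X_{j-1}$ and writes it as $a_+\rho_+-a_-\rho_-$, with states $\rho_\pm$, weights $a_\pm\ge0$, and $a_++a_-=\|X_{j-1}\|_1$. It prepares $N$ copies of each of $\mathcal E_j(\rho_\pm)$.

If $j<k$, it obtains estimates $\hat\rho_\pm$ of these outputs from (T2) and sends on $X_j=a_+\hat\rho_+-a_-\hat\rho_-$. Laboratory $k$ instead measures $O$ and returns the same combination $\hat y$ of its two sample means.

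By (T2), $\mathbb E\|\hat\rho_\pm\|_1\le\gamma:=1+4d/\sqrt N$. Hence $\mathbb E\|X_j\|_1\le\gamma^j$.

Let $M_j=\mathcal E_{j+1}^\dagger\cdots\mathcal E_k^\dagger(O)$, so that $\|M_j\|\le1$. The error $\hat y-y$ is the final sampling error plus
$$\sum_{j<k}\operatorname{Tr}\big[M_j(X_j-\mathcal E_j(X_{j-1}))\big].$$
By (1), the $j$th term has mean absolute value at most $\gamma^{j-1}\sqrt{2\gamma/N}$. The final sampling error has mean absolute value at most $\gamma^{k-1}/\sqrt N$. Using $(1+x)^{k-1}\le e\max(1,kx)^{k-1}$, we obtain
$$\mathbb E|\hat y-y|\le\frac{2k\gamma^{k-1}}{\sqrt N}\le2ek\max\left\{N^{-1/2},\,(4kd)^{k-1}N^{-k/2}\right\}.$$
For $N=Ck^2\Phi$ this is at most $\epsilon/3$. Markov's inequality gives the upper bound in (4).

### B. Derivatives of adaptive algorithms

Represent a map from dimension $a$ to dimension $d$ by its *density* $K$, defined through
$$\mathcal E(X)=d^{-1}\big(\operatorname{Tr}_1[K(X\otimes I)]\big)^T.$$
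The map is a channel exactly when $K\ge0$ and $\operatorname{Tr}_2K=dI$. The completely depolarizing channel has $K=I$. Let $\mathcal Z=\{V:\operatorname{Tr}_2V=0\}$.

**Lemma 2 (Derivative bound).** *Let $\varphi(K)$ be the acceptance probability of a quantum algorithm that makes $Q$ adaptive queries to the channel with density $K$. If $K\ge\mu I$ with $0<\mu<1$, then for every tensor $V\in\mathcal Z^{\otimes m}$,*
$$|D^m\varphi(K)[V]|\le\big(4e\,mQ\ln(ad)/\mu^2\big)^{m/2}\,\|V\|.\tag{S1}$$

The strength of the lemma is that $V$ may be entangled across its $m$ slots and is measured only in operator norm.

*Proof.* Write $K=\mu I+(1-\mu)K'$, where $K'$ is a channel density. On channel densities, $X\mapsto\varphi(\mu X+(1-\mu)K')$ is again the acceptance probability of a $Q$-query algorithm. It therefore suffices to prove (S1) at $K=I$, without the factor $\mu^{-m}$.

Run the algorithm as follows. At query $t$, set its input aside in a register $A_t$. Hand back half of a fresh maximally entangled pair, and set the other half $B_t$ aside. Let $\Omega$ be the final joint state and $\Pi$ the accepting effect. The definition of the density gives
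$$\varphi(K)=\operatorname{Tr}[\Omega\,(\Pi\otimes K^{\otimes Q})].\tag{S2}$$
Let $\omega_t$ be the marginal of $\Omega$ on $A_1B_1\cdots A_tB_t$. In $\omega_t$, the register $B_t$ is maximally mixed and uncorrelated with the others.

Put $p=4\ln(ad)$ and $\|X\|_\sigma=\|X\sigma^{1/p}\|_p$. This weighted norm has three properties.

1. If $\sigma'$ is an extension of $\sigma$, then $\|X\otimes I\|_{\sigma'}\le\|X\|_\sigma$. To see this, twirl the extra register and apply (I2) with $s=2/p$.
2. If $\sigma\le b\sigma'$, then $\|X\|_\sigma\le b^{1/p}\|X\|_{\sigma'}$, because $x^{2/p}$ is operator monotone.
3. Suppose $\sigma=\sigma'\otimes I/d$, $X$ acts trivially on the last register, and $Y$ has zero partial trace over it. Then $\|X+Y\|_\sigma^2\le\|X\|_\sigma^2+(p-1)\|Y\|_\sigma^2$, by (I1).

We prove a stronger claim by induction on $m$ and $t$. Let $V$ act on $m$ slots and on an arbitrary extra register $R$, with zero partial trace over the output register of each slot. Let $\iota_R$ be the maximally mixed state. Then
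$$S_t=\sum_{t_1<\dots<t_m\le t}V_{t_1\dots t_m,R}\quad\text{satisfies}\quad\|S_t\|^2_{\omega_t\otimes\iota_R}\le(ep)^m\binom tm\|V\|^2.\tag{S3}$$

The cases $m=0$ and $t<m$ are immediate. Otherwise let $Y_t=S_t-S_{t-1}$. Properties 3 and 1 give
$$\|S_t\|_{\omega_t\otimes\iota_R}^2\le\|S_{t-1}\|_{\omega_{t-1}\otimes\iota_R}^2+p\|Y_t\|_{\omega_t\otimes\iota_R}^2.$$
Every bipartite state obeys $\sigma_{XY}\le(\dim Y)\,\sigma_X\otimes I$. Thus $\omega_t\le(ad)^2\omega_{t-1}\otimes\iota_{A_tB_t}$. Since $(ad)^{4/p}=e$, property 2 gives
$$\|Y_t\|_{\omega_t\otimes\iota_R}^2\le e\,\|Y_t\|^2_{\omega_{t-1}\otimes\iota_{A_tB_tR}}\le e\,(ep)^{m-1}\binom{t-1}{m-1}\|V\|^2.$$
The last step is the claim for $m-1$, with extra register $A_tB_tR$. Pascal's identity now proves (S3).

By (S2), $D^m\varphi(I)[V]=\operatorname{Tr}[\Omega(\Pi\otimes S)]$, where $S$ is a sum of $m!$ operators of the form $S_Q$. The Cauchy–Schwarz and Hölder inequalities bound its modulus by
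$$\|S\omega_Q^{1/2}\|_2\le\|S\|_{\omega_Q}\le m!\sqrt{(ep)^m\tbinom Qm}\,\|V\|\le(epmQ)^{m/2}\|V\|.\qquad∎$$

### C. A chain that hides one qubit

In this subsection and the next, assume $d\ge k^{C_0}$ for a sufficiently large constant $C_0$. Fix a sufficiently small $c_0$, and choose
$$\lambda=1-\frac1{10k},\qquad\nu=\frac{c_0}{k^2},\qquad\beta=\frac{2r}d\in[c_0\nu^2/2,\,c_0\nu^2],$$
with $r$ an integer.

Let $G_1,\dots,G_{k-1}:\mathbb C^2\otimes\mathbb C^r\to\mathbb C^d$ be independent complex Gaussian matrices whose entries have variance $1/d$. Let $G_k$ be the standard embedding into $\mathbb C^2\otimes\mathbb C^{d/2}$. Let $G_0=G_k(U_\theta\otimes I)$, where $U_\theta=e^{i(\pi/4-\theta/2)\sigma_2}$ is a real rotation and $\sigma_0,\dots,\sigma_3$ are the Pauli matrices.

Define $S_a(G)=G(\sigma_a\otimes I)G^\dagger$, and let $A_a(G)$ be its traceless part. The map $\mathcal E_j$ has density
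$$K_j=I+\sum_{a=0}^3w_a\,A_a(G_{j-1})\otimes A_a(G_j)^T,\qquad w_a=\frac\lambda\beta+\lambda^2\delta_{a0}.$$
It reads a qubit encoded by $G_{j-1}$ and re-encodes it by $G_j$. It is unital and trace preserving. Write $f=\mathcal E_k\circ\cdots\circ\mathcal E_1$.

Let $\zeta$ be the largest distance from $1$ of any singular value of any $G_j$. It is a 1-Lipschitz function of the entries. The standard Gaussian singular-value bound $\Pr[\zeta\ge C\sqrt\beta+t]\le2ke^{-cdt^2}$ gives
$$P_0:=\Pr[\zeta\ge\nu/2]\le10^{-6}k^{-2}.$$

**Lemma 3 (Validity and signal).** *(a) If $\zeta\le\nu$, then every $K_j\ge\mu I$, where $\mu=1/(800k^2)$.*

*(b) With probability at least $0.98$, we have $\zeta<\nu/2$, and there is a number $u\ge3/4$ such that for all $\theta$,*
$$\big|\operatorname{Tr}[Z_1f(|0^n\rangle\langle0^n|)]-u\sin\theta\big|\le k^C/d,\qquad\big|\operatorname{Tr}[Z_1f(Z_1/d)]-\beta u\sin\theta\big|\le k^C/d.$$

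*Proof.* (a) Write $S_a,S_a'$ for the matrices built from $G_{j-1},G_j$. When $\zeta\le\nu$, we have $\|S_a\|\le1+3\nu$ and $\operatorname{Tr}S_a/d=\beta(\delta_{a0}+O(\nu))$, and likewise for $S_a'$. Expanding the traceless parts gives
$$K_j=\frac\lambda\beta\sum_aS_a\otimes S_a'^T+(I-\lambda S_0)\otimes(I-\lambda S_0')^T+O(\nu),$$
with the error in operator norm. The first term is positive, because $\sum_a\sigma_a\otimes\sigma_a^T\ge0$. The second is at least $(20k)^{-2}I$. Taking $c_0$ small proves (a).

(b) Define the $4\times4$ matrices
$$(R_j)_{ab}=\frac{\operatorname{Tr}[A_a(G_j)A_b(G_j)]}{2r},\qquad\Lambda=\beta\operatorname{diag}(w_a).$$
Direct composition gives
$$\operatorname{Tr}[Z_1f(X)]=(\Lambda R_{k-1}\Lambda\cdots R_1\Lambda v)_3,\qquad v_a=\operatorname{Tr}[A_a(G_0)X].\tag{S4}$$
For $X=|0^n\rangle\langle0^n|$ we have $v=(1-\beta,\cos\theta,0,\sin\theta)$. For $X=Z_1/d$ we have $v=\beta(0,\cos\theta,0,\sin\theta)$.

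For $a\ne b$, some Pauli matrix commutes with exactly one of $\sigma_a,\sigma_b$. Multiplying $G_j$ on the right by it flips the sign of $(R_j)_{ab}$, so this entry has mean zero. Its gradient has Euclidean norm at most $C\|G_j\|^3/\sqrt r$. By the Gaussian Poincaré inequality, its variance is at most $C/(rd)$. Hence with probability $0.99$,
$$\sum_j\|R_j-\operatorname{diag}R_j\|\le k^C/d.$$

When $\zeta\le\nu$, we have $R_j=I+O(\nu)$ and $\|\Lambda\|\le1$, so all partial products in (S4) have norm at most $2$. Replacing each $R_j$ by its diagonal therefore changes (S4) by at most $k^C/d$. What remains is $uv_3$, with $u=\lambda^k\prod_j(R_j)_{33}\ge3/4$. ∎

### D. The rotation angle is hard to detect

Let $\chi$ be the function of $\zeta$ that equals $1$ for $\zeta\le\nu/2$, equals $0$ for $\zeta\ge\nu$, and is linear in between. Consider a protocol among the $k$ laboratories that makes at most $Q$ uses and outputs a bit. Define
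$$F(\theta)=\mathbb E_G\big[\chi\cdot\Pr(\text{output }1)\big].$$

**Lemma 4 (Slow dependence on the angle).** *There is a constant $C_1$ such that, with $B=k^{C_1}\sqrt{nQ}$, the condition $B\le d$ implies*
$$|F'(\theta)|\le B^kd^{1-k}+10^{-3}.$$

*Proof.* **Step 1: conjugating alternate laboratories.** Take the complex conjugate of every local state, operation and channel in the even-numbered laboratories. Conditional on any transcript, their unnormalized states are conjugated. The laboratories are linked only classically, so no transcript probability changes.

Put $H_j=\overline{G_j}$ for odd $j$ and $H_j=G_j$ for even $j$. The matrices $H=(H_1,\dots,H_{k-1})$ have the same Gaussian law as before. We have $A_a(G)^T=s_aA_a(\overline G)$, where $s_2=-1$ and the other $s_a$ equal $1$. For both parities of $j$, the resulting densities are
$$K_j'=I+\sum_as_aw_a\,A_a(H_{j-1})\otimes A_a(H_j).\tag{S5}$$

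From now on we allow quantum communication. The protocol becomes an algorithm that makes $Q$ queries to a single channel, with input dimension $kd$ and density $K=\sum_j|j\rangle\langle j|\otimes K_j'$. Thus $F=\mathbb E[\chi\varphi(K)]$. By Lemma 3(a), Lemma 2 applies throughout the support of $\chi$.

**Step 2: matching moments.** Multiplying both $H_{j-1}$ and $H_j$ on the right by the same real qubit rotation leaves (S5) unchanged. Indeed, the rotation fixes $\sigma_0,\sigma_2$ and rotates $\sigma_1,\sigma_3$, whose coefficients are equal.

A monomial of degree less than $k$ in the entries of $K$ omits some block $K_j'$. Multiply $H_0,\dots,H_{j-1}$ on the right by $U_\theta^{-1}U_0\otimes I$. This leaves the monomial unchanged, preserves the Gaussian law, and resets $\theta$ to zero. Therefore every moment of $K$ of order below $k$ is independent of $\theta$.

**Step 3: Gaussian integration by parts.** Let $H'$ be an independent copy of $H$, and put $H^{(s)}=sH+\sqrt{1-s^2}H'$. Let $z$ range over the entries of $H$. For tensor-valued functions $\Gamma$ and $g$, define
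$$\{\Gamma,g\}(H)=\frac1d\int_0^1\mathbb E_{H'}\sum_z\Big[(\partial_z\Gamma)(H^{(s)})\otimes\partial_{\bar z}g(H)+(\partial_{\bar z}\Gamma)(H^{(s)})\otimes\partial_zg(H)\Big]ds.$$
The Gaussian covariance identity states that
$$\mathbb E[\Gamma\otimes g]=\mathbb E\Gamma\otimes\mathbb Eg+\mathbb E\{\Gamma,g\}.$$
It holds when $\Gamma$ is polynomial and $g$ is polynomial or Lipschitz.

Set $\Gamma_1=\partial_\theta K$ and $\Gamma_{m+1}=\{\Gamma_m,K\}$. Both $\Gamma_m$ and $\{\Gamma_m,\chi\}$ lie in $\mathcal Z^{\otimes m}$. Apply the identity with $g=\chi D^m\varphi(K)$, and use the product and chain rules. This gives
$$\begin{aligned}\mathbb E\big[\chi D^m\varphi[\Gamma_m]\big]={}&\mathbb E[\chi D^m\varphi]\,[\mathbb E\Gamma_m]+\mathbb E\big[\chi D^{m+1}\varphi[\Gamma_{m+1}]\big]\\&+\mathbb E\,D^m\varphi[\{\Gamma_m,\chi\}].\end{aligned}\tag{S6}$$

We claim that for $m<k$, every symmetric $m$-linear form vanishes on $\mathbb E\Gamma_m$. Assume this for smaller $m$. Iterate (S6) with $1$ in place of $\chi$ and with a homogeneous polynomial $\psi$ of degree $m$ in place of $\varphi$. The result is
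$$\partial_\theta\mathbb E\psi(K)=D^m\psi[\mathbb E\Gamma_m].$$
The left side vanishes by Step 2, and $D^m\psi$ is an arbitrary symmetric form. This proves the claim.

The first term on the right of (S6) therefore vanishes for $m<k$, and
$$F'(\theta)=\mathbb E\big[\chi D^k\varphi[\Gamma_k]\big]+\sum_{m=1}^{k-1}\mathbb E\,D^m\varphi[\{\Gamma_m,\chi\}].\tag{S7}$$

**Step 4: each integration gains a factor $1/d$.** We show that for $m\le k$,
$$\mathbb E\|\Gamma_m\|\le k^{Cm}d^{1-m},\qquad\mathbb E\|\{\Gamma_m,\chi\}\|\le k^{Cm}d^{-m}\sqrt{P_0}.\tag{S8}$$

Taking the traceless part on a register is a fixed linear map, and it at most doubles the operator norm of a tensor. We may therefore replace every $A_a$ by $S_a$, at the cost of a factor $4^m$. We also pad each $H_j$ with zero columns to make it square.

A *letter* is a matrix $\alpha H_j+\sqrt{1-\alpha^2}H^*$, or its adjoint, acting on one of the $2m$ registers of dimension $d$. Here $1\le j<k$, $0\le\alpha\le1$, and the auxiliary matrix $H^*$ is distributed as $H_j$. The auxiliary matrices of different letters may be correlated with one another, but they are jointly independent of $H$. A *word* is an operator
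$$\mathbb E_*[T_0L_1T_1\cdots L_qT_q],\qquad q\le4m,$$
where the $L_i$ are letters, the $T_i$ are deterministic contractions, and $\mathbb E_*$ averages over the auxiliary matrices.

We claim that $\Gamma_m$ is an integral of words against a measure of total variation at most $(Ck^2/\beta)^md^{1-m}$. For $m=1$ this follows from (S5). For the inductive step, note three facts.

- The operator $K-I$ is a combination of $4k$ words with at most four letters each, and its coefficients have modulus at most $2/\beta$.
- Substituting $H^{(s)}$ for $H$ turns letters into letters.
- For $z=(H_j)_{xy}$, the derivative $\partial_z$ replaces one letter containing $H_j$ by $\alpha|x\rangle\langle y|$. The derivative $\partial_{\bar z}$ replaces one letter containing $H_j^\dagger$ by $\alpha|y\rangle\langle x|$.

Each pair of differentiated letters in $\{\Gamma_m,K\}$ thus produces a sum of the form
$$\sum_{x,y}\big(X|x\rangle\langle y|Y\big)\otimes\big(X'|y\rangle\langle x|Y'\big)=(X\otimes X')\,\mathsf S\,(Y\otimes Y').$$
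The operator $\mathsf S$ is the swap of two distinct registers times a projector. It is a contraction, so the result is again a word. This is where Step 1 is needed: a factor $\overline{H_j}$ would instead produce $\sum|x\rangle\langle y|\otimes|x\rangle\langle y|$, whose norm is $\sqrt{2rd}$.

There are at most $64km$ pairs, and the bracket carries a factor $1/d$. So the total variation is multiplied by at most $Ck^2/(\beta d)$, which proves the claim.

Every letter has the norm distribution of $H_j$, and $\mathbb E\|H_j\|^q\le C^q$ for $q\le d$. By Hölder's inequality, the product of the norms of the letters in a word has $L^2$ norm at most $C^m$. This gives the first bound in (S8).

In $\{\Gamma_m,\chi\}$, one letter of each word is instead replaced by a matrix of derivatives of $\chi$, divided by $d$. That matrix has norm at most $C/(\nu d)$, and it vanishes unless $\zeta\ge\nu/2$. The Cauchy–Schwarz inequality gives the second bound.

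**Step 5: conclusion.** Insert (S1) and (S8) into (S7), using $\ln(kd^2)\le3n$. For a suitable $C_1$,
$$|F'(\theta)|\le B^kd^{1-k}+\sqrt{P_0}\sum_{m=1}^{k-1}(B/d)^m.$$
If $B\le d$, the last term is at most $k\sqrt{P_0}\le10^{-3}$. ∎

### E. Proof of Theorem 2

The upper bound was proved in Section II A. We now prove the lower bounds.

*The term $\epsilon^{-2}$.* Let $\mathcal E_1$ flip the first qubit with probability $1/2\pm\epsilon$, and let the other channels be identities. The target is $\mp2\epsilon$, and each use can be simulated with one toss of the corresponding coin. Hence $Q\ge c/\epsilon^2$.

If $\epsilon<k^{C_0}/d$, then $\Phi\le2k^{2C_0}/\epsilon^2$, and the lower bound in (4) follows. We may therefore assume $\epsilon\ge k^{C_0}/d$, which also gives $d\ge k^{C_0}$.

*Detecting the sign of the angle.* Fix $0<\theta_0\le\pi/2$. Suppose that a protocol identifies the sign of $\theta=\pm\theta_0$ with probability $2/3$ whenever the event of Lemma 3(b) occurs. Then
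$$F(\theta_0)-F(-\theta_0)\ge\tfrac23(0.98)-\tfrac13-0.02=0.3.$$
Integrating Lemma 4 over $[-\theta_0,\theta_0]$ gives
$$B>d\qquad\text{or}\qquad B^k\ge\frac{d^{k-1}}{8\theta_0}.\tag{S9}$$

*A fixed input.* Take $\sin\theta_0=4\epsilon$, so that $\theta_0\le7\epsilon$. For large $C_0$, Lemma 3(b) shows that the target has the sign of $\theta$ and modulus at least $2\epsilon$. An $\epsilon$-accurate estimate reveals this sign.

Since $\epsilon\ge1/d$, both alternatives in (S9) give $B^k\ge d^{k-1}/(56\epsilon)$. Substituting $B=k^{C_1}\sqrt{nQ}$ yields
$$Q\ge\frac{d^{2-2/k}\epsilon^{-2/k}}{nk^C}.$$
Together with $Q\ge c/\epsilon^2$, this proves (4).

*Random inputs.* If $d<k^{C_0}$, the claimed bound is at most one and holds trivially. Otherwise take $\theta_0=\pi/2$.

Uniformly random stabilizer product states satisfy $\mathbb E_\rho[\operatorname{Tr}(Z_1\rho)\,\rho]=Z_1/(3d)$. If a predictor $\hat y(\rho)$ has root-mean-square error at most $\epsilon$, then $\mathbb E_\rho[\hat y(\rho)\operatorname{Tr}(Z_1\rho)]$ lies within $\epsilon$ of $\frac13\operatorname{Tr}[Z_1f(Z_1/d)]$.

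By Lemma 3(b), this last number has the sign of $\theta$ and modulus at least $\beta/6$. For $\epsilon\le k^{-C}<\beta/6$, the predictor therefore reveals the sign. Then (S9) gives $Q\ge d^{2-2/k}/(nk^C)$. ∎
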